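# The Exact Price of Bias for Large Margin Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much margin must be lost when a feature map turns linear classifiers with bias into classifiers without bias. The usual map appends a constant coordinate and loses a factor of up to 2. We show that, for instances in the unit ball of high dimension and margin $\gamma\le 1/2$, the optimal factor over all feature maps is exactly $\sqrt{2+\gamma^2}$. Although the targets are linear, the unique optimal dot-product kernel is quadratic. We also determine what the bias costs when it is learned directly. For instances in a ball of radius $R$, the optimal mistake bound is $R^2/\gamma^2+\ln(R^2/\gamma^2)$ up to an additive constant. It is attained by an algorithm that stores two vectors and has no parameters.

## 1 Introduction

Many guarantees for linear classification are governed by one number, $T=R^2/\gamma^2$, where $R$ is the radius of the data and $\gamma$ is its margin. For hyperplanes through the origin, Perceptron makes at most $\lfloor T\rfloor$ mistakes [14], and in high dimension no deterministic algorithm does better. The bounds for ROMMA [11] and ALMA [5] are proportional to $T$ as well.

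Hyperplanes with bias are usually handled by appending a constant coordinate to every instance [3]. This may halve the normalized margin, so that $T$ becomes $4T$. Ishibashi, Hatano and Takeda [8] designed PUMMA to avoid this loss. They showed that half-differences of positive and negative instances form a problem without bias which has the same margin. Their reduction, however, is not a feature map. It acts on pairs of labeled examples, and their wrapper needs a special property of ROMMA. A feature map can be placed in front of any algorithm.

In this paper, we ask whether some other feature map preserves the margin, and if not, which one loses the least. We allow every map into a Hilbert space that is fixed before the data is seen.

First, we prove that for $T\ge4$ the best feature map in high dimension turns $T$ into exactly $2T+1$ (Theorem 1). So no feature map is lossless, but the usual one wastes a factor of two. For $R=1$, the optimal kernel is proportional to
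$$(1+\boldsymbol x\cdot \boldsymbol x')^2+2\gamma^2 .$$
The ordinary quadratic kernel, which does not involve $\gamma$, achieves $2T+2$. We also solve the problem when the bias is at most $\beta$. The constant coordinate, suitably scaled, is optimal if and only if $\beta\le\sqrt{2+\gamma^2}-1$.

Second, we prove that the remaining factor of two belongs to feature maps and not to the learning problem. We give a translation invariant algorithm that makes at most $T+\ln T+4$ mistakes (Theorem 2). Every deterministic algorithm can be forced to make $T+\ln T-O(1)$ mistakes (Theorem 3).

| Treatment of the bias | Resulting mistake bound |
|---|---|
| Constant coordinate, then Perceptron | $4T$ |
| Optimal feature map, then Perceptron | $2T+1$ |
| Optimal algorithm | $T+\ln T\pm O(1)$ |

Several lines of earlier work are close to ours. The best margin over all embeddings of a class is studied as margin complexity [2, 4, 12]; see [1] for halfplanes. These works concern orders of magnitude, and we know of no earlier improvement of the constant in the reduction of bias. Our impossibility proof is a spectral argument in the manner of Forster [4]. Realizing polynomials of inner products by tensor powers is a classical device [10], which was used for agnostic learning of halfspaces in [16].

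Algorithms that keep one point in the convex hull of each class appear in [9, 6, 7]. The bound in [6] is $O(T)$. The worst-case bounds of Kowalczyk [9] and of Ho-Nguyen et al. [7] carry a further logarithmic factor. The analysis of PUMMA gives $4T+O(1)$ mistakes, since a difference of two instances has norm up to $2R$. Our algorithm is of the two-point type, but it also tracks two variances and uses predetermined step sizes. It predicts by comparing the states that would follow the two labels, as in Littlestone [13]. Our logarithmic terms resemble those found by Takimoto and Warmuth [17] for online estimation of a Gaussian mean.

## 2 Preliminaries

### 2.1 Feature maps

Norms are Euclidean unless stated otherwise. In Sections 2.1, 3 and 5 we scale so that $R=1$. Let $B_n$ be the unit ball of $\mathbb R^n$, and fix $0<\gamma\le1$.

A *target* is a pair $(\boldsymbol u,b)$ with $\|\boldsymbol u\|=1$. Its *examples* are the pairs $(\boldsymbol x,y)\in B_n\times\{-1,+1\}$ with $y(\boldsymbol u\cdot\boldsymbol x+b)\ge\gamma$. Both labels occur exactly when $|b|\le1-\gamma$.

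A *feature map* is any map $\phi$ from $B_n$ into the unit ball of a Hilbert space. Its margin on a target is
$$\Gamma(\phi;\boldsymbol u,b)=\sup_{\|\boldsymbol w\|\le1}\ \inf_{(\boldsymbol x,y)}\ y\,\boldsymbol w\cdot\phi(\boldsymbol x)\in[0,1],$$
where the infimum is over the examples of the target. For $0\le\beta\le1-\gamma$, the best margin that can be guaranteed is
$$\Gamma_n(\gamma,\beta)=\sup_\phi\ \inf_{\|\boldsymbol u\|=1,\ |b|\le\beta}\Gamma(\phi;\boldsymbol u,b).$$
Negating a target only exchanges the labels. So we may always take $b=-\theta$ with $\theta\ge0$.

### 2.2 Online learning

In each trial, the learner sees an instance, predicts its label, and then sees the true label. A sequence of examples has *radius $R$* if its instances lie in some ball of radius $R$. It has *margin $\gamma$* if some $(\boldsymbol u,b)$ with $\|\boldsymbol u\|=1$ satisfies $y(\boldsymbol u\cdot\boldsymbol x+b)\ge\gamma$ on all of its examples. We assume $\gamma\le R$ and write $T=R^2/\gamma^2$.

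### 2.3 Noise on the cube

Let $Q=\{\pm n^{-1/2}\}^n\subset B_n$. For $\boldsymbol u\in Q$ and $a\in[-1,1]$, we write $\boldsymbol x\sim_a\boldsymbol u$ if $\boldsymbol x$ is obtained by flipping each sign of $\boldsymbol u$ independently with probability $(1-a)/2$. Let $U_a\phi(\boldsymbol u)=\mathbb E_{\boldsymbol x\sim_a\boldsymbol u}\,\phi(\boldsymbol x)$.

The operator $U_a$ multiplies the degree $k$ part of the Fourier–Walsh expansion by $a^k$ (see [15]). Also, $\boldsymbol u\cdot\boldsymbol x$ is an average of $n$ independent signs with mean $a$. Thus Parseval's identity and Hoeffding's inequality give the following facts.

**Lemma 1**

1. For a feature map $\phi$, reals $\pi,\pi'$ and uniform $\boldsymbol u\in Q$,
$$\mathbb E_{\boldsymbol u}\|\pi U_a\phi(\boldsymbol u)-\pi'U_c\phi(\boldsymbol u)\|\le\max_{0\le k\le n}|\pi a^k-\pi'c^k|.$$
2. If $\boldsymbol x\sim_a\boldsymbol u$, each of the events $\boldsymbol u\cdot\boldsymbol x<a-\varepsilon$ and $\boldsymbol u\cdot\boldsymbol x>a+\varepsilon$ has probability at most $e^{-n\varepsilon^2/2}$.

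## 3 The Optimal Reduction

### 3.1 A quadratic feature map

Define
$$\phi_\gamma(\boldsymbol x)=\big(\sqrt{a_0},\ \sqrt{a_1}\,\boldsymbol x,\ \sqrt{a_2}\,\boldsymbol x\otimes\boldsymbol x\big),\qquad (a_0,a_1,a_2)=\frac{(1+2\gamma^2,\ 2,\ 1)}{4+2\gamma^2}. \tag{1}$$
The weights sum to one, so $\phi_\gamma$ is a feature map. Its kernel is $((1+\boldsymbol x\cdot\boldsymbol x')^2+2\gamma^2)/(4+2\gamma^2)$.

The idea is to replace the linear function $\tau-\theta$ of $\tau=\boldsymbol u\cdot\boldsymbol x$ by a parabola which agrees with it at $\tau=\theta\pm\gamma$. For $0\le\theta\le1-\gamma$, let
$$f(\tau)=(\tau-\theta)+\alpha\big((\tau-\theta)^2-\gamma^2\big)=c_0+c_1\tau+c_2\tau^2,\qquad \alpha=\frac{\theta}{1+\theta^2+\gamma^2}.$$

**Lemma 2** We have $f\ge\gamma$ on $[\theta+\gamma,1]$ and $f\le-\gamma$ on $[-1,\theta-\gamma]$. Moreover,
$$\sum_{k=0}^2 \frac{c_k^2}{a_k}=2+\gamma^2\qquad\text{and}\qquad 4c_0^2+2c_1^2+4c_2^2\le2+2\gamma^2 .$$

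**Proof:** We have the factorizations
$$f(\tau)\mp\gamma=(\tau-\theta\mp\gamma)\big(1+\alpha(\tau-\theta\pm\gamma)\big). \tag{2}$$
For $\tau\ge-1$, the last factor is at least $1-\alpha(1+\theta+\gamma)$. This is nonnegative because $\theta(1+\gamma)\le1-\gamma^2$. The first claim follows.

The coefficients are $c_0=-(1+2\gamma^2)\alpha$, $c_1=1-2\alpha\theta$ and $c_2=\alpha$. By the choice of $\alpha$,
$$c_1^2+4(1+\gamma^2)\alpha^2=1-4\alpha\theta+4\alpha^2(1+\theta^2+\gamma^2)=1 .$$
Hence
$$\sum_k \frac{c_k^2}{a_k}=(2+\gamma^2)\big(c_1^2+4(1+\gamma^2)\alpha^2\big)=2+\gamma^2 .$$
The same identity gives $4c_0^2+2c_1^2+4c_2^2=2+8\gamma^2(1+2\gamma^2)\alpha^2$. If $\theta>0$, then $1/\alpha=2+((1-\theta)^2+\gamma^2)/\theta\ge2+2\gamma^2$. So $(1+2\gamma^2)\alpha^2\le1/4$ in every case. ■

### 3.2 Limits of arbitrary feature maps

We will test a feature map against a mixture of positive examples near level $\theta+\gamma$ and negative examples near level $\theta-\gamma$. The next lemma supplies the mixing weights. Let $\theta^*(\gamma)=\sqrt{2+\gamma^2}-1$.

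**Lemma 3** For $0\le\theta\le1-\gamma$, let
$$r=\frac{\gamma}{1+\theta},\qquad \pi_\pm=\frac{1\mp r}{2},\qquad \lambda_k=\pi_+(\theta+\gamma)^k-\pi_-(\theta-\gamma)^k .$$

1. $\lambda_0=-r$ and $\lambda_1=r$.
2. If $\theta\le\theta^*(\gamma)$, then $|\lambda_k|\le r$ for all $k\ge0$.
3. If $\gamma<1/2$ and $\theta=\theta^*(\gamma)$, then $\lambda_2=r$, and $|\lambda_k|<r$ for all $k\ge3$.

**Proof:** Direct computation gives $\lambda_0=-r$, $\lambda_1=\gamma-r\theta=r$ and
$$\lambda_2=2\theta\gamma-r(\theta^2+\gamma^2)=r\big((1+\theta)^2-1-\gamma^2\big).$$
So $\lambda_2\le r$ when $\theta\le\theta^*(\gamma)$, with equality at $\theta^*(\gamma)$. Assume $\theta\le\theta^*(\gamma)$.

(i) Suppose $\theta\le\gamma$. We have $\lambda_{k+1}=2\theta\lambda_k+(\gamma^2-\theta^2)\lambda_{k-1}$. The two coefficients are nonnegative, and their sum is $1-(1-\theta)^2+\gamma^2\le1$. So $|\lambda_k|\le r$ by induction.

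(ii) Suppose $\theta>\gamma$. Put $a=\theta+\gamma$ and $c=\theta-\gamma$, so that $0<c<a\le1$. For $k\ge1$ we have $\lambda_k\ge-rc^k>-r$. Further,
$$\frac{\lambda_{k+1}-\lambda_k}{a^k}=\pi_-(1-c)(c/a)^k-\pi_+(1-a)$$
is strictly decreasing in $k$, and it is nonpositive at $k=1$. So $\lambda_k<\lambda_2\le r$ for $k\ge3$.

Finally, $\gamma<1/2$ implies $\gamma<\theta^*(\gamma)<1-\gamma$, so the third claim falls under case (ii). ■

These lemmas determine the optimal loss of margin.

**Theorem 1** Let $0<\gamma\le1$, $0\le\beta\le1-\gamma$ and $L=\min\{1+\beta,\sqrt{2+\gamma^2}\}$. Then for every $n\ge3$,
$$\frac{\gamma}{L}\ \le\ \Gamma_n(\gamma,\beta)\ \le\ \frac{\gamma}{L}+4\sqrt{\frac{\ln n}{n}} .$$

**Proof:** We begin with the left inequality. For $\beta=0$ the identity map suffices. For $\beta>0$, take $\phi(\boldsymbol x)=(\boldsymbol x,\sqrt\beta)/\sqrt{1+\beta}$ and $\boldsymbol w=(\boldsymbol u,b/\sqrt\beta)/\sqrt{1+\beta}$. This gives margin $\gamma/(1+\beta)$.

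For the map $\phi_\gamma$, take
$$\boldsymbol w=\Big(\frac{c_0}{\sqrt{a_0}},\ \frac{c_1}{\sqrt{a_1}}\,\boldsymbol u,\ \frac{c_2}{\sqrt{a_2}}\,\boldsymbol u\otimes\boldsymbol u\Big).$$
Then $\boldsymbol w\cdot\phi_\gamma(\boldsymbol x)=f(\boldsymbol u\cdot\boldsymbol x)$. By Lemma 2, $\boldsymbol w/\|\boldsymbol w\|$ has margin at least $\gamma/\sqrt{2+\gamma^2}$.

For the right inequality, let $\varepsilon=\sqrt{(\ln n)/n}$ and $\theta=L-1=\min\{\beta,\theta^*(\gamma)\}$. If $\gamma+\varepsilon>1$, then $\theta<\varepsilon$ and $\gamma/L\ge1-2\varepsilon$, so there is nothing to prove.

Otherwise, put $\gamma'=\gamma+\varepsilon$ and $\theta'=\min\{\theta,1-\gamma'\}$. Then $\theta-\varepsilon\le\theta'\le\theta\le\theta^*(\gamma')$. Let $r$ and $\pi_\pm$ be given by Lemma 3 for $(\gamma',\theta')$. Note that
$$r=\frac{\gamma+\varepsilon}{1+\theta'}\le\frac\gamma L+2\varepsilon .$$

Fix a feature map $\phi$ and $\boldsymbol u\in Q$. Draw $y=\pm1$ with probability $\pi_\pm$, and then draw $\boldsymbol x\sim_{\theta'+y\gamma'}\boldsymbol u$. By Lemma 1, the pair $(\boldsymbol x,y)$ is an example of the target $(\boldsymbol u,-\theta')$ except with probability at most $n^{-1/2}\le\varepsilon$. So, if $\boldsymbol w$ with $\|\boldsymbol w\|\le1$ has margin $\rho\in[0,1]$ on this target, then
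$$\rho-2\varepsilon\le\mathbb E[y\,\boldsymbol w\cdot\phi(\boldsymbol x)]\le\big\|\pi_+U_{\theta'+\gamma'}\phi(\boldsymbol u)-\pi_-U_{\theta'-\gamma'}\phi(\boldsymbol u)\big\| .$$
Averaging over $\boldsymbol u\in Q$ and applying Lemmas 1 and 3, we get
$$\mathbb E_{\boldsymbol u}\,\Gamma(\phi;\boldsymbol u,-\theta')\le r+2\varepsilon\le\frac\gamma L+4\varepsilon . \qquad ■$$

The upper bound uses one value of the bias and holds on average over $\boldsymbol u$. So it also bounds the expected margin of a random feature map.

**Corollary 1** Let $\gamma\le1/2$ and $T=1/\gamma^2$.

1. $\lim_{n\to\infty}\Gamma_n(\gamma,1-\gamma)^{-2}=2T+1$.
2. The kernel $(1+\boldsymbol x\cdot\boldsymbol x')^2/4$ has margin at least $(2T+2)^{-1/2}$ on every target with $|b|\le1-\gamma$.

For the second part, use the weights $(1/4,1/2,1/4)$ in (1) and the last inequality of Lemma 2.

### 3.3 Necessity of the quadratic term

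Among dot-product kernels, the optimum is unique.

**Proposition 1** Let $\gamma<1/2$ and $\theta^*(\gamma)<\beta\le1-\gamma$. Let $\phi$ have the kernel $\sum_{k\ge0}a_k(\boldsymbol x\cdot\boldsymbol x')^k$, where $a_k\ge0$ and $\sum_ka_k\le1$. Suppose that $\phi$ has margin at least $r=\gamma/\sqrt{2+\gamma^2}$ on every target with $|b|\le\beta$. Then its kernel is that of $\phi_\gamma$.

**Proof:** Fix a unit vector $\boldsymbol u$. For $\theta\in[0,\beta]$ and $\pi\in[0,1]$, the assumption implies
$$F(\theta,\pi):=\big\|\pi\phi((\theta+\gamma)\boldsymbol u)-(1-\pi)\phi((\theta-\gamma)\boldsymbol u)\big\|^2\ge r^2 .$$
Expanding the kernel gives $F=\sum_ka_k\big(\pi(\theta+\gamma)^k-(1-\pi)(\theta-\gamma)^k\big)^2$.

At $(\theta^*,\pi_+)$, Lemma 3 gives $F=\sum_ka_k\lambda_k^2\le r^2$. So equality holds, which forces $a_k=0$ for $k\ge3$ and $a_0+a_1+a_2=1$. This point is also an interior minimum of $F$, so there
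$$\frac{\partial F}{\partial\theta}=2r^2(2a_2-a_1)=0,\qquad \frac{\partial F}{\partial\pi}=4r\big(-a_0+\theta^*a_1+(\theta^{*2}+\gamma^2)a_2\big)=0 .$$
Since $\theta^{*2}+2\theta^*=1+\gamma^2$, we obtain $a_1=2a_2$ and $a_0=(1+2\gamma^2)a_2$. ■

A hypothesis learned over $\phi_\gamma$ is in general a quadric in the original space. The natural maps whose hypotheses remain hyperplanes are the projective ones. They cannot improve on the constant coordinate.

**Proposition 2** Let $n\ge4$ and $0\le\beta\le1-\gamma$. Let $\phi(\boldsymbol x)=g(\boldsymbol x)A(\boldsymbol x,1)$ be a feature map, where $A$ is linear and injective and $g>0$. Then $\Gamma(\phi;\boldsymbol u,-\beta)\le\gamma/(1+\beta)$ for some $\boldsymbol u$.

**Proof:** The subspace of vectors $\boldsymbol x$ with $A(\boldsymbol x,0)\perp A(\boldsymbol 0,1)$ has dimension at least 3. In it, take three orthonormal eigenvectors of the form $\|A(\boldsymbol x,0)\|^2$, ordered by eigenvalue. Let $\boldsymbol u$ be the middle one. Let $\boldsymbol u'$ be a unit vector in the span of the other two at which the form takes the same value as at $\boldsymbol u$. Then $\|A(\boldsymbol x,\pm1)\|$ equals a constant $\ell>0$ on the unit circle spanned by $\boldsymbol u$ and $\boldsymbol u'$. On this circle $g\le1/\ell$.

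Suppose $\boldsymbol w$ with $\|\boldsymbol w\|\le1$ has margin $\rho\ge0$. Then $y\,\boldsymbol w\cdot A(\boldsymbol x,1)\ge\rho\ell$ on the four examples $\boldsymbol x=\tau\boldsymbol u\pm\sqrt{1-\tau^2}\,\boldsymbol u'$ with $\tau=\beta+y\gamma$. Average these inequalities with the weights $\pi_y/2$ of Lemma 3 for $\theta=\beta$. We get $\rho\ell\le r\,\boldsymbol w\cdot A(\boldsymbol u,-1)\le r\ell$, where $r=\gamma/(1+\beta)$. ■

## 4 Learning the Bias Directly

Our algorithm, NPV (Nearest Prototype with Variances), keeps a prototype $\boldsymbol\mu_y$ and a number $s_y$ for each label $y$. It uses two universal sequences. Let $\kappa_0=0$, $\kappa_1=1/4$ and $\eta_1=2/3$. For $j\ge2$, define $\kappa_j>0$ and $\eta_j$ by
$$\frac{\kappa_j^2}{\kappa_j+1}=\kappa_{j-1},\qquad \eta_j=\frac{2}{\kappa_j+2}. \tag{3}$$

> **NPV**
>
> 1. (Initialization) Predict arbitrarily on the first example. Then repeat its label until an example with the other label appears. Let $\boldsymbol\mu_+$ and $\boldsymbol\mu_-$ be the instances of these two examples. Let $s_+=s_-=0$ and $j=1$.
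> 2. For each further instance $\boldsymbol x$:
>
>    (a) Predict a label $\hat y$ which minimizes $\kappa_j\|\boldsymbol x-\boldsymbol\mu_{\hat y}\|^2-s_{\hat y}$.
>
>    (b) If the true label $y$ differs from $\hat y$, set, in this order,
>    $$s_y\leftarrow(1-\eta_j)s_y+\eta_j(1-\eta_j)\|\boldsymbol x-\boldsymbol\mu_y\|^2,\qquad \boldsymbol\mu_y\leftarrow(1-\eta_j)\boldsymbol\mu_y+\eta_j\boldsymbol x,\qquad j\leftarrow j+1 .$$

Figure 1: The algorithm NPV.

The term $\|\boldsymbol x\|^2$ cancels in step (a), so each of these hypotheses is a hyperplane with bias. The predictions are unchanged when the data is translated, rotated or scaled.

### 4.1 Convergence proof

Let
$$\boldsymbol d=\frac{\boldsymbol\mu_+-\boldsymbol\mu_-}{2},\qquad D=\|\boldsymbol d\|^2,\qquad S=\frac{s_++s_-}{2}.$$

**Lemma 4** After $j$ updates, $S\ge\kappa_jD$.

**Proof:** The claim is trivial for $j=0$. Consider the $j$-th update, made on $(\boldsymbol x,y)$. Write $\kappa=\kappa_j$, $\eta=\eta_j$, $\boldsymbol z=\boldsymbol x-(\boldsymbol\mu_++\boldsymbol\mu_-)/2$ and $\Delta=(s_+-s_-)/4$. Since $\boldsymbol x-\boldsymbol\mu_\pm=\boldsymbol z\mp\boldsymbol d$, the mistake implies
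$$y(\kappa\,\boldsymbol d\cdot\boldsymbol z+\Delta)\le0. \tag{4}$$
After the update, $\boldsymbol d'=(1-\eta/2)\boldsymbol d+y\eta\boldsymbol z/2$ and
$$S'=(1-\eta/2)S-y\eta\Delta+\tfrac12\eta(1-\eta)\|\boldsymbol z-y\boldsymbol d\|^2 .$$
Expanding the squares,
$$S'-\kappa D'=(1-\eta/2)S-A_1D+A_2\|\boldsymbol z\|^2-y\eta(A_3\,\boldsymbol d\cdot\boldsymbol z+\Delta),$$
where
$$A_1=\kappa(1-\eta/2)^2-\tfrac12\eta(1-\eta),\quad A_2=\tfrac12\eta(1-\eta)-\tfrac14\kappa\eta^2,\quad A_3=\kappa(1-\eta/2)+1-\eta .$$

For $j=1$, we have $A_1=0$, $A_2>0$, $A_3>0$ and $\Delta=0$. So (4) gives $S'\ge\kappa D'$.

For $j\ge2$, substituting (3) gives
$$A_1=\frac{\kappa^2}{\kappa+2}=(1-\eta/2)\kappa_{j-1},\qquad A_2=0,\qquad A_3=\kappa .$$
By (4) and induction, $S'-\kappa D'\ge(1-\eta/2)(S-\kappa_{j-1}D)\ge0$. ■

**Theorem 2** On every sequence with radius $R$ and margin $\gamma$, NPV makes at most $T+\ln T+4$ mistakes.

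**Proof:** By induction, $\boldsymbol\mu_y$ and $s_y$ are the mean and the variance $\mathbb E\|X-\boldsymbol\mu_y\|^2$ of a distribution $P_y$ on past instances with label $y$. Indeed, step (b) mixes $P_y$ with the point mass at $\boldsymbol x$, using weights $1-\eta_j$ and $\eta_j$.

Averaging the margin conditions gives $\boldsymbol u\cdot\boldsymbol d\ge\gamma$, so $D\ge\gamma^2$. The mixture $(P_++P_-)/2$ has variance $S+D$ and is supported in a ball of radius $R$, so $S+D\le R^2$. By Lemma 4, after $j$ updates we therefore have $\kappa_j+1\le T$.

For $i\ge2$, equation (3) gives
$$1=(\kappa_i-\kappa_{i-1})\Big(1+\frac1{\kappa_i}\Big)\le\kappa_i-\kappa_{i-1}+\ln\frac{\kappa_i}{\kappa_{i-1}} .$$
Summing, we get $j-1\le\kappa_j-1/4+\ln(4\kappa_j)$ for $j\ge1$. Hence $j\le T+\ln T+2$. The initialization adds at most two mistakes. ■

### 4.2 A matching lower bound

Without bias, an adversary presents a new orthogonal direction in each trial. Each such trial adds 1 to the squared norm of the separator. With bias, the enclosing ball can move slightly toward each new instance, so the $t$-th instance can be placed at height about $1+1/(2t)$. It then adds only about $1-1/t$. The difficulty is to secure this saving for every sequence of labels.

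**Lemma 5** For every sufficiently large $M$, an adversary can choose $M$ instances in $\mathbb R^{M+1}$, each depending only on the earlier labels, with the following property. For every label sequence, the instances lie in a unit ball and the examples have margin $N^{-1/2}$, where:

1. $N\le M-\ln M+O(1)$, if the ball may depend on the labels;
2. $N\le M-\ln M+\ln\ln M+O(1)$, if the ball is fixed in advance.

**Proof:** All constants hidden in $O(\cdot)$ are absolute. Number the trials $t=t_0,\dots,t_0+M-1$, and take orthonormal vectors $\boldsymbol e_0,\boldsymbol e_{t_0},\dots,\boldsymbol e_{t_0+M-1}$.

The adversary keeps an affine function $G(\boldsymbol x)=\boldsymbol w\cdot(\boldsymbol x-\boldsymbol c)+b$. Write $N=\|\boldsymbol w\|^2$. Initially $\boldsymbol w=\sqrt{N_0}\,\boldsymbol e_0$, $\boldsymbol c=\boldsymbol 0$ and $b=0$. In trial $t$, it chooses numbers $h>0$ and $v$, and presents
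$$\boldsymbol x_t=\boldsymbol c-\frac{b-v}{N}\,\boldsymbol w+h\,\boldsymbol e_t ,$$
so that $G(\boldsymbol x_t)=v$. Once the label $y$ is determined, it chooses $\varepsilon\in[0,1/t]$ and sets
$$\boldsymbol w'=\boldsymbol w+\frac{y-v}{h}\,\boldsymbol e_t,\qquad \boldsymbol c'=\boldsymbol c+\varepsilon\,\boldsymbol e_t,\qquad b'=b+\frac{\varepsilon(y-v)}{h}.$$
This adds $(y-v)(\boldsymbol e_t\cdot\boldsymbol x)/h$ to $G(\boldsymbol x)$. So the new function equals $y$ at $\boldsymbol x_t$ and is unchanged at the earlier instances. The final function therefore has margin $N^{-1/2}$, and in each trial
$$N'=N+(y-v)^2/h^2 .$$
Let $\boldsymbol c^*$ be the final value of $\boldsymbol c$. By orthogonality and $\sum_{i>t}i^{-2}\le1/t$,
$$\|\boldsymbol x_t-\boldsymbol c^*\|^2\le\frac{(b-v)^2}{N}+(h-\varepsilon)^2+\frac1t . \tag{5}$$

*Part 1.* Let $N_0=t_0$ be a large absolute constant. We maintain $|b|\le1$ and $N\ge t/2$. Choose
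$$h=\sqrt{1-\frac{1+2|b|}{t}}+\frac{1-2|b|}{t},\qquad v=\frac{hb}{(1+|b|)\sqrt t},\qquad \varepsilon=\frac{1-yb}{(1+|b|)(1-yv)\,t}.$$
Then $h^{-2}=1-(1-6|b|)/t+O(t^{-2})$. The number $v$ lies between $0$ and $b$, and $|v|=O(t^{-1/2})$.

It follows that $(1-yb)/(1-yv)\in[1-|b|,1+|b|]$. Hence $\max\{0,1-2|b|\}/t\le\varepsilon\le1/t$. Also $(b-v)^2/N\le2|b|/t$. So the right side of (5) is at most 1.

Next, $N'-N\ge1/2$ and
$$b'=b+\frac{\sigma(y-b)}{t},\qquad \sigma=\frac{1}{(1+|b|)h}\in\Big[\tfrac12-O(t^{-1}),\ 1+O(t^{-1})\Big].$$
So both invariants are preserved.

Consider the potential $\Psi=N+\sqrt{t-1}\,b^2$ at the start of trial $t$. We have
$$\Psi'-\Psi=\frac{1-2yv+v^2}{h^2}+\frac{2\sigma(yb-b^2)}{\sqrt t}+\big(\sqrt t-\sqrt{t-1}\big)b^2+O(t^{-3/2}).$$
The terms containing $y$ cancel, since $v/h^2=\sigma b/\sqrt t$. Using $v^2/h^2\le|b|/t$, we get
$$\Psi'-\Psi\le1-\frac1t+\frac{7|b|}{t}-\frac{b^2}{2\sqrt t}+O(t^{-3/2})\le1-\frac1t+O(t^{-3/2}),$$
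where the last step maximizes the quadratic in $|b|$. Summing over the trials proves Part 1.

*Part 2.* Let $N_0=1$ and $t_0=\lceil48\ln M\rceil$. Define
$$C_t=\sum_{i=t}^{t_0+M-1}\frac{16}{8+i-t_0}\le16\ln M\le\frac{t_0}{3},$$
and choose
$$\varepsilon=\frac1t,\qquad h=\sqrt{1-\frac1t-\frac{b^2}{N}}+\frac1t,\qquad v=\frac{hb\,C_{t+1}}{t}.$$
Now $\boldsymbol c^*$ does not depend on the labels. We maintain $N\ge1+(t-t_0)/8$ and $|b|\le3\ln(t/t_0)$.

Since $\ln^2(1+z)\le z$ for $z\ge0$, these invariants imply $b^2/N\le72/t_0$. Thus $h=1+O(1/t_0)$. So $v$ lies between $0$ and $b$, and the right side of (5) is at most 1. Further,
$$|v|\le h\,\frac{\ln(t/t_0)}{t/t_0}\le\frac he\le\frac12 .$$
Hence $N'-N\ge1/(4h^2)\ge1/8$ and $|b'-b|\le3/(2ht)\le3\ln(1+1/t)$. So the invariants are preserved.

Consider the potential $\Psi=N+C_tb^2$. By the choice of $v$,
$$\Psi'-\Psi=\frac{1-v^2}{h^2}+\frac{C_{t+1}(y-v)^2}{t^2h^2}-(C_t-C_{t+1})b^2 .$$
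Using $\sqrt z\ge z$ on $[0,1]$, we have $h^2\ge1+1/t-(1+2/t)b^2/N-1/t^2$. For large $M$, this gives
$$h^{-2}\le1-\frac1t+\frac{2b^2}{N}+O(t^{-2}).$$
Since $C_t-C_{t+1}\ge2/N$, we conclude that $\Psi'-\Psi\le1-1/t+O(t_0/t^2)$. Summing over the trials gives $N\le M-\ln(M/t_0)+O(1)$. ■

**Theorem 3** Let $T\ge3$ and $n\ge T+\ln T+1$. Consider any deterministic learner on $\mathbb R^n$. It may know $R$ and $\gamma$, and it may use arbitrary hypotheses.

1. It makes at least $T+\ln T-O(1)$ mistakes on some sequence with radius $R$ and margin $\gamma$.
2. It makes at least $T+\ln T-\ln\ln T-O(1)$ mistakes on some sequence with margin $\gamma$ whose instances all have norm at most $R$.

**Proof:** We may assume that $R=1$ and that $T$ is large. For a sufficiently large constant $C$, let $M=\lfloor T+\ln T-C\rfloor$ in the first case and $M=\lfloor T+\ln T-\ln\ln T-C\rfloor$ in the second. Then $T\le M\le2T$, and Lemma 5 gives $N\le T$.

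Run the adversary of Lemma 5, and always give the label opposite to the prediction. In the second case, translate the whole construction so that the fixed center $\boldsymbol c^*$ is the origin. ■

## 5 Kernel, p-Norm and Soft Margin Extensions

### 5.1 Kernel extension

Our constructions use only inner products, so they apply over any kernel $K$ with $K(\boldsymbol x,\boldsymbol x)\le1$. In particular, the bias can be removed by replacing $K$ with $(1+K)^2/4$ instead of the usual $(1+K)/2$. This takes one more multiplication per evaluation, and it improves the guarantee from $4T$ to $2T+2$.

### 5.2 p-norm and soft margin extension

The constant coordinate also guarantees only $\gamma/2$ for the $p$-norm margins considered in [5, 8]. The quadratic map improves this for all $p\ge2$, and it tolerates inseparable data.

**Proposition 3** Let $2\le p<\infty$ and $1/p+1/q=1$. Let $\phi(\boldsymbol x)=(a_k^{1/p}\boldsymbol x^{\otimes k})_{k=0}^2$ with the weights in (1). Then $\phi$ maps the unit $p$-norm ball into a unit $p$-norm ball. For every $\boldsymbol u$ with $\|\boldsymbol u\|_q=1$ and every $|b|\le1-\gamma$, there is $\boldsymbol w$ with $\|\boldsymbol w\|_q\le\sqrt{2+\gamma^2}$ such that
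$$\max\{0,\ \gamma-y\,\boldsymbol w\cdot\phi(\boldsymbol x)\}\le\tfrac43\max\{0,\ \gamma-y(\boldsymbol u\cdot\boldsymbol x+b)\}$$
for all $\|\boldsymbol x\|_p\le1$ and $y\in\{-1,+1\}$.

**Proof:** We have $\|\phi(\boldsymbol x)\|_p^p=\sum_ka_k\|\boldsymbol x\|_p^{kp}\le1$. Take $b=-\theta$ and $\boldsymbol w=(c_ka_k^{-1/p}\boldsymbol u^{\otimes k})_{k=0}^2$. Then $\boldsymbol w\cdot\phi(\boldsymbol x)=f(\tau)$, where $\tau=\boldsymbol u\cdot\boldsymbol x\in[-1,1]$. Since $q\le2$ and the $a_k$ sum to one,
$$\|\boldsymbol w\|_q=\Big(\sum_ka_k|c_k/a_k|^q\Big)^{1/q}\le\Big(\sum_kc_k^2/a_k\Big)^{1/2}=\sqrt{2+\gamma^2}.$$

By (2), the new slack equals the old slack times the nonnegative factor $1+\alpha(\tau-\theta+y\gamma)$. For $y=-1$, this factor is at most $1+\theta(1-\theta)\le5/4$. For $y=+1$, the slack is positive only if $\tau<\theta+\gamma$. The factor is then at most
$$1+2\alpha\gamma\le1+\frac{2\theta\gamma}{1+2\theta\gamma}\le\frac43,$$
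because $\theta\gamma\le1/4$. ■

## 6 Conclusion and Future work

We have determined the price of the bias in two senses. In high dimension, the best feature map turns $T$ into $2T+1$, so a margin-preserving reduction such as that of PUMMA cannot be realized by a fixed kernel. A direct algorithm pays only $\ln T\pm O(1)$ additional mistakes.

Three questions remain open. When the enclosing ball is known in advance, Theorems 2 and 3 leave a gap of $\ln\ln T$. For $p>2$, we have shown that a loss of $\sqrt{2+\gamma^2}$ is achievable, but not that it is optimal. Finally, Theorem 1 limits the margin, and hence what margin-based bounds can certify. It does not show that kernel Perceptron actually makes about $2T$ mistakes with every kernel.
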